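\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\spt}{\operatorname{spt}}

\begin{document}

\title[Gradient flow of wide multi-layer ReLU networks]{On the gradient flow of infinitely wide multi-layer ReLU networks
\\\footnotesize{Non-existence, existence and the choice of index space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

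\begin{abstract}
E and Wojtowytsch describe infinitely wide ReLU networks by square-integrable weight functions on index spaces such as the unit interval. They bound the path-norm along the gradient flow, assuming that the flow exists. We show that this assumption cannot be removed. For the square loss on five points in the plane and at least two hidden layers, there are bounded initial weights on the unit interval from which the flow has no solution on any time interval, even as a differential inclusion. With at least three hidden layers, the same happens for data with a smooth density.

We also determine which index spaces are free of this defect. Solutions exist for all data and all initial weights if and only if no part of the index space is measure-theoretically an interval. On any index space, a global solution exists after each neuron has been replaced by a continuum of copies.
\end{abstract}

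\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The risk of a ReLU network is not a differentiable function of the weights, so its gradient flow has to be understood in a generalized sense. For finite networks this is now well understood. The flow is a differential inclusion, solutions exist by compactness \cite{AC}, and they dissipate the risk at the expected rate \cite{DDKL,BP}. Solutions need not be unique, but there is always at least one.

Infinitely wide networks with one hidden layer are usually described by a parameter distribution \cite{CB}. Well-posedness is known for sufficiently regular activation functions (see \cite{PPP} for a recent account), and for ReLU activation when the data distribution is regular \cite{W,CCCF}. With several hidden layers, one labels the neurons of each layer by the points of a probability space, the \emph{index space}, and treats the weights as functions of these labels. Nguyen and Pham \cite{NP} solve the resulting equations for smooth activation functions.

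E and Wojtowytsch \cite{EW} study the ReLU case. They introduce the $L^2$-gradient flow of the weight functions and prove that the path-norm grows at most polynomially along it. This result is conditional on the existence of the flow, which is left open in \cite[Section 6, item (8), and Appendix B]{EW}. It is suggested there that differential inclusions or energy dissipation should provide a suitable notion of solution.

In this article, we show that the answer depends on the index space. Our main results are the following.

\begin{enumerate}
\item On the unit interval, the gradient flow may have no generalized solution at all. This happens for five data points and $L\geq 2$ hidden layers, and for smooth data densities and $L\geq 3$ (Theorem \ref{theorem nonexistence}).
\item For $L\geq2$, solutions exist for all data and all initial weights if and only if the index space contains no interval, in the sense of Definition \ref{definition interval} (Theorem \ref{theorem main}). This holds for countable index spaces and for sufficiently large ones, such as uncountable products of intervals.
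\item If each neuron is replaced by a continuum of identical copies, a global solution always exists. The estimates of \cite{EW} hold along it (Theorem \ref{theorem existence} and Corollary \ref{corollary growth}).
\end{enumerate}

The unit interval is an adequate index space for representing functions \cite[Section 4]{EW}. During training, however, neurons which reach a kink of the risk may have to choose between two directions. We construct a network in which every set of neurons from a certain group would have to split between the two. No measurable function on the unit interval makes such a choice.

The construction has classical relatives. Peano's theorem fails in infinite dimension \cite{Y,G}, and Tsirelson's stochastic differential equation can be solved only after enlarging the probability space \cite{T}. From such examples we borrow the idea of a sequence of events which accumulates at the initial time. Keisler and Sun \cite{KS} showed that several existence statements, for instance for equilibria of large games, fail on the unit interval and characterize the saturated probability spaces of \cite{HK}. Theorem \ref{theorem main} follows this pattern. The difficulty here is that we cannot choose the equation: it is the gradient flow of a fully connected network, in which every weight is trained. To our knowledge, neither non-existence nor a general existence theorem was known for these flows.

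Section \ref{section solutions} introduces generalized solutions and states the characterization. The counterexample is built in Section \ref{section nonexistence}, and existence is proved in Section \ref{section existence}. Section \ref{section conclusion} lists the cases which we leave open. The appendix contains the facts on probability spaces which we use.

\subsection{Conventions and notation}

We write $\sigma(z)=\max\{z,0\}$. The hidden layers are indexed by probability spaces $(\Omega_\ell,\pi^\ell)$, $1\leq\ell\leq L$. The input layer $\Omega_0$ consists of $d+1$ points with the normalized counting measure, and $\Omega_{L+1}$ is a single point. The weights $a=(a^0,\dots,a^L)$ belong to the Hilbert space
\[
H=\prod_{\ell=0}^L L^2(\pi^{\ell+1}\otimes\pi^\ell).
\]
For $x\in\R^d$ we set $h^0(\cdot,x)=(x,1)$ and
\begin{equation}\label{eq forward}
z^{\ell+1}(\theta',x)=\int a^\ell(\theta',\theta)\,h^\ell(\theta,x)\,\pi^\ell(\d\theta),\qquad h^\ell=\sigma(z^\ell),\qquad f_a=z^{L+1}.
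\end{equation}
A neuron $\theta\in\Omega_\ell$ is \emph{active} at $x$ if $z^\ell(\theta,x)>0$, and \emph{inactive} if $z^\ell(\theta,x)<0$. The risk is
\[
\Risk(a)=\int\Phi(f_a(x),y)\,\P(\d x\otimes\d y),
\]
where $\P$ is a compactly supported probability measure and the loss $\Phi\geq0$ is continuously differentiable. Pointwise statements are understood almost everywhere, for jointly measurable representatives.

\section{Generalized solutions}\label{section solutions}

\subsection{Back-propagation at a kink}

A \emph{gate} for layer $\ell$ is a measurable function $s^\ell:\Omega_\ell\times\spt\P\to[0,1]$ which equals $1$ where $z^\ell>0$ and $0$ where $z^\ell<0$. A choice of gates determines the back-propagated \emph{signal} $\delta=(\delta^1,\dots,\delta^{L+1})$ by
\begin{equation}\label{eq backward}
\delta^{L+1}=-\partial_1\Phi(f_a(x),y),\qquad
\delta^\ell(\theta,\cdot)=s^\ell(\theta,\cdot)\int a^\ell(\theta',\theta)\,\delta^{\ell+1}(\theta',\cdot)\,\pi^{\ell+1}(\d\theta').
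\end{equation}
Let $\Delta(a)$ be the closed convex hull of all these signals in $S=\prod_{\ell=1}^{L+1}L^2(\pi^\ell\otimes\P)$. For $\delta\in S$, define $V(a,\delta)\in H$ by
\[
V^\ell(a,\delta)(\theta',\theta)=\int\delta^{\ell+1}(\theta',x,y)\,h^\ell(\theta,x)\,\P(\d x\otimes\d y).
\]
For $s^\ell=\sigma'(z^\ell)$, this is the negative $L^2$-gradient of \cite[Section 5.1]{EW}.

\begin{definition}\label{definition solution}
A continuous curve $a:[0,T]\to H$ is a \emph{solution} of the gradient flow if there is a strongly measurable map $\delta:[0,T]\to S$ such that $\delta(t)\in\Delta(a(t))$ for almost all $t$ and
\[
a(t)=a(0)+\int_0^tV(a(t'),\delta(t'))\,\d t'.
\]
A \emph{global solution} is a curve on $[0,\infty)$ which is a solution on every interval $[0,T]$.
\end{definition}

Thus the value of $\sigma'(0)$ may depend on the neuron, the data point and the time, and different choices may be averaged. Pointwise identities and non-strict inequalities which are affine in $\delta$, with coefficients determined by $a$, pass to the closed convex hull. We use this without further comment. For example, every $\delta\in\Delta(a)$ satisfies \eqref{eq backward} wherever $z^\ell\neq0$.

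\subsection{Properties}

We measure the size of a hidden neuron by
\[
N_a^\ell(\theta)=\|a^{\ell-1}(\theta,\cdot)\|_{L^2}+\|a^\ell(\cdot,\theta)\|_{L^2},\qquad 1\leq\ell\leq L,
\]
and set $N^0_a=N^{L+1}_a=1$.

\begin{lemma}\label{lemma neurons}
Let $a,\tilde a$ lie in a bounded subset of $H$, let $x,\tilde x$ lie in a compact set, and let $\delta\in\Delta(a)$. Then
\begin{equation}\label{eq neuron bounds}
|h^\ell|\leq CN^\ell_a,\qquad |\delta^\ell|\leq CN^\ell_a,\qquad |V^\ell(a,\delta)|\leq C\,N_a^{\ell+1}\otimes N_a^\ell.
\end{equation}
In the hidden layers, $N^\ell_{V(a,\delta)}\leq CN^\ell_a$ and
\begin{equation}\label{eq neuron lipschitz}
|h^\ell_a(\theta,x)-h^\ell_{\tilde a}(\theta,\tilde x)|\leq CN^\ell_{a-\tilde a}(\theta)+CN_a^\ell(\theta)\big(\|a-\tilde a\|+|x-\tilde x|\big).
\end{equation}
Along a solution on $[0,T]$ we have $N^\ell_{a(t)}\leq e^{Ct}N^\ell_{a(0)}$. In particular, if the initial weights are bounded, then $a$, $\dot a$, $h$ and $\delta$ are uniformly bounded.
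\end{lemma}

\begin{proof}
Induction over the layers shows that $h^\ell(\cdot,x)$ and $\delta^\ell(\cdot,x,y)$ are bounded in $L^2(\pi^\ell)$, and that the former is Lipschitz-continuous in $(a,x)$. The Cauchy--Schwarz inequality in \eqref{eq forward} and \eqref{eq backward} then gives \eqref{eq neuron bounds} and \eqref{eq neuron lipschitz}. The bound on $N^\ell_V$ follows because $N_a^{\ell\pm1}$ is bounded in $L^2$. The remaining claims follow from Gr\"onwall's lemma.
\end{proof}

\begin{lemma}\label{lemma closure}
\begin{enumerate}
\item If $a_n\to a$ in $H$, then $\sup_{\delta\in\Delta(a_n)}\operatorname{dist}(\delta,\Delta(a))\to0$.
\item Let $a_n:[0,T]\to H$ be uniformly bounded step functions, and let $\delta_n$ be step functions with $\delta_n(t)\in\Delta(a_n(t))$. Assume that for every $t$
\[
a_n(t)\to a(t)\quad\text{and}\quad a_n(t)-a_n(0)-\int_0^tV(a_n,\delta_n)\,\d t'\to0\quad\text{in }H.
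\]
Then $a$ is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} By convexity, it suffices to consider signals $\delta_n$ given by gates $s_n$ for $a_n$. Let $\tilde s_n$ be the gates for $a$ which agree with $s_n$ where $z^\ell=0$, and let $\tilde\delta_n$ be their signal. The two gates differ only on $E_n=\{0<|z^\ell|\leq|z_n^\ell-z^\ell|\}$, whose measure tends to zero. By \eqref{eq backward},
\[
\|\delta_n^\ell-\tilde\delta_n^\ell\|\leq C\|\delta_n^{\ell+1}-\tilde\delta_n^{\ell+1}\|+C\|a_n-a\|+C\|1_{E_n}N_a^\ell\|.
\]
Since $f_{a_n}\to f_a$ uniformly on the data, the claim follows by downward induction.

{\bf Second claim.} A subsequence of $\delta_n$ converges weakly in $L^2(0,T;S)$ to some $\delta$. By Mazur's lemma and the first claim, $\delta(t)\in\Delta(a(t))$ for almost all $t$. The linear operator $V(a,\cdot)$ depends continuously on $a$ in the operator norm, so we can pass to the weak limit in the integral.
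\end{proof}

\begin{remark}
On the unit interval, Definition \ref{definition solution} includes the solutions of the Clarke inclusion $\dot a\in-\partial\Risk(a)$. Indeed, the one-sided derivative of $\Risk$ in a direction $v$ equals $-\langle V(a,\delta),v\rangle$ if the gate at a kink is set to $1$ when $z^\ell$ increases and to $0$ otherwise. Together with Lemma \ref{lemma closure}(1), this gives $-\partial\Risk(a)\subseteq V(a,\Delta(a))$. Since $\Delta$ has closed graph and the spaces are separable, $\delta(t)$ can be selected measurably.
\end{remark}

The next argument is the usual chain rule for back-propagation, compare \cite{BP}.

\begin{lemma}\label{lemma energy}
Every solution satisfies $\frac{\d}{\d t}\Risk(a)=-\|\dot a\|^2$ for almost all $t$. Consequently
\[
\|a(t)-a(0)\|\leq\sqrt{t\,\Risk(a(0))}.
\]
\end{lemma}

\begin{proof}
The curves $a$, $z^\ell$ and $h^\ell$ are Lipschitz-continuous with values in Hilbert spaces, so they are differentiable at almost every time. Fix such a time. On $\{z^\ell=0\}$, the right and left derivatives of $h^\ell$ are $\sigma(\dot z^\ell)$ and $-\sigma(-\dot z^\ell)$, so $\dot z^\ell=0$ there. Hence $\dot h^\ell=s^\ell\dot z^\ell$ for every gate. The chain rule gives $\frac{\d}{\d t}\Risk(a)=-\langle V(a,\delta),\dot a\rangle$ for all signals \eqref{eq backward}, and therefore for all $\delta\in\Delta(a)$. The last estimate follows from the Cauchy--Schwarz inequality and $\Risk\geq0$.
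\end{proof}

\subsection{The role of the index space}

\begin{definition}\label{definition interval}
A probability space \emph{contains an interval} if it has a subset of positive measure on which the measure is atomless and the $\sigma$-algebra is countably generated up to null sets.
\end{definition}

After normalization, the measure algebra of such a subset is that of $(0,1)$, see Appendix \ref{appendix}. Every atomless Borel probability measure on a Polish space is an example.

\begin{theorem}\label{theorem main}
Let $L\geq2$ and let all hidden layers be indexed by $(\Omega,\pi)$. The following are equivalent.
\begin{enumerate}
\item For all $d$, $\P$, $\Phi$ and all initial weights in $H$, there is a global solution.
\item For the square loss, every set of five labelled points in $\R^2$ and all bounded initial weights, there is a solution on some interval $[0,T]$ with $T>0$.
\item $\Omega$ contains no interval.
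\end{enumerate}
\end{theorem}

Clearly (1) implies (2). The other implications are Theorems \ref{theorem nonexistence} and \ref{theorem existence}.

\section{A gradient flow without solutions}\label{section nonexistence}

\begin{theorem}[Non-existence]\label{theorem nonexistence}
Let $d=2$ and $\Phi(f,y)=\frac12(f-y)^2$. Let all hidden layers be indexed by a space $(\Omega,\pi)$ which contains an interval. There are five disjoint sets $U_i\subseteq\R^2$, labels $y_i$ and bounded initial weights with the following property. If $\P(U_i\times\{y_i\})=1/5$ for all $i$, then there is no solution on $[0,T]$ for any $T>0$. The sets $U_i$ can be chosen as
\begin{enumerate}
\item[(a)] points, if $L\geq2$;
\item[(b)] discs, if $L\geq3$.
\end{enumerate}
In each case, the sets and the labels do not depend on $L$ or $\Omega$.
\end{theorem}

Let us describe the mechanism first. One layer contains groups of neurons $G_k$, which we call generations. Generation $k$ reaches a fork of the risk at a time of order $\tau_k$, where $\tau_k\downarrow0$. The next layer contains detectors. Each detector watches one dyadic cell of a generation and fires if too few neurons in the cell take a given branch. A measurable choice of branches is almost constant on some cell, so some detector fires. Its gradient pushes the following generation onto the two branches in a pattern which is finer than the cell. The coarsest firing detector therefore becomes strictly finer from one generation to the next. This is impossible, because infinitely many generations precede any positive time.

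Throughout this section, $\eps>0$ is a sufficiently small absolute constant and $\tau_k=\eps^k$ for $k\geq1$. The constants $C$ and those implied by $O(\cdot)$ are absolute and independent of $\eps$. Constants $C'$ may depend on the network and on the solution. Their effect will be made small by decreasing $T$.

\subsection{The data}

Consider the vectors
\[
p_0=(2,1,0),\quad p_1=(1,1,29),\quad p_{-1}=(1,29,1),\quad p_2=(0,1,3),\quad p_{-2}=(0,1,1).
\]
When normalized to have coordinate sum one, they are in convex position. Indeed, each of $p_0,p_{-1},p_1$ is then the unique maximizer of one coordinate, and $p_{\pm2}$ are the only points with vanishing first coordinate. Hence we can fix $v_i\in\R^3$ with
\[
v_i\cdot p_i=1,\qquad v_i\cdot p_{i'}<0\quad\text{for }i'\neq i.
\]

Let $\psi(x)\in\R^3$ be the coordinates of $(x,1)$ in an orthonormal basis of $L^2(\pi^0)$. We choose the basis so that $\psi$ maps $\R^2$ onto the plane of vectors with coordinate sum one. This is possible because both planes have distance $1/\sqrt3$ from the origin.

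In case (a), let $m=1$ and $p_i'=p_i$. In case (b), let $m=2$ and obtain $p_i'$ from $p_i$ by replacing any zero entry by $-1$. Define $c_i>0$ and $x_i\in\R^2$ by $\psi(x_i)=c_ip_i'$. Let $U_i=\{x_i\}$ in case (a), and let $U_i$ be the closed disc of radius $\eps$ about $x_i$ in case (b). The labels are
\[
y_i=c_i+5/c_i\quad(i\text{ even}),\qquad y_i=-5/c_i\quad(i\text{ odd}).
\]

\subsection{The initial weights}\label{section weights}

The construction takes place in layers $m$ and $m+1$.

\smallskip
{\bf Layer $m-1$.} In case (a), let $e_1,e_2,e_3$ be the basis of $L^2(\pi^0)$ chosen above. In case (b), partition $\Omega$ into three sets $Q_r$ of positive measure, let $e_r=\pi(Q_r)^{-1/2}1_{Q_r}$, and choose $a^0$ such that $z^1(\cdot,x)=\sum_r\psi_r(x)e_r$.

\smallskip
{\bf Layer $m$.} Partition $\Omega$ into sets of positive measure: five sets of \emph{bias neurons} $B_i$, the \emph{generations} $G_k$ and the \emph{clocks} $K_k,K_k'$ for $k\geq1$. We take all $G_k$ inside a set as in Definition \ref{definition interval}. For the normalized measure on $G_k$, there are then independent symmetric signs $\rho_{k,1},\rho_{k,2},\dots$ which generate the $\sigma$-algebra of $G_k$ up to null sets. A \emph{cell of order $n\geq0$} is a subset of $G_k$ obtained by fixing the first $n$ signs.

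The incoming weights are $a^{m-1}(\theta,\cdot)=\sum_rw_r(\theta)e_r$, where
\[
w=\begin{cases}
v_i&\text{on }B_i,\\
\tau_k\,(30,-40,0)&\text{on }G_k,\\
37\tau_k\,(28,-2,-1)&\text{on }K_k,\\
38\tau_k\,(28,-2,-1)&\text{on }K_k'.
\end{cases}
\]

\smallskip
{\bf Layer $m+1$.} Partition $\Omega$ into sets $Z_D$ of positive measure, where $D$ runs through three \emph{drivers} and countably many \emph{detectors}. Each $D$ has a \emph{home} $\iota\in\{-2,\dots,2\}$, a profile $b_D:\Omega\to\R$ and a scale $\lambda_D>0$. For $\zeta\in Z_D$ we set
\[
a^m(\zeta,\cdot)=\lambda_Db_D,\qquad a^{m+1}(\cdot,\zeta)=\lambda_D.
\]
We abbreviate $\gamma_D=\pi(Z_D)\lambda_D^2$ and write $u_A=1_A/\pi(A)$.

There is one driver for each home $\iota\in\{0,2,-2\}$. It has $\gamma_D=1$ and
\[
b_D=u_{B_\iota}-\sum_{i\neq\iota}u_{B_i}+\beta_\iota.
\]
Here $(\beta_0,\beta_2,\beta_{-2})$ equals $(1,1,-3)$ on the generations, $(1,0,0)$ on the clocks and $(0,0,0)$ on the bias neurons.

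For each $k$, enumerate the pairs $(I,\iota)$, where $I$ is a cell of $G_{k+1}$ and $\iota=\pm1$, by $j=1,2,\dots$ so that the order of $I$ is non-decreasing. Then
\begin{equation}\label{eq order}
j>\text{order of }I.
\end{equation}
The detector $D=(k,j)$ has home $\iota$ and profile
\[
b_D=-\tau_ku_{B_\iota}-\sum_{i\neq\iota}u_{B_i}+\frac{100\,u_{K_k}-200\,u_{K_k'}}{p_0\cdot p_\iota}-u_I-\eps\,\rho_{k,j}1_{G_k}.
\]
We say that it belongs to \emph{stage} $k$. We choose the scales successively so small that
\begin{equation}\label{eq scales}
\lambda_D\leq1,\qquad\lambda_D\|b_D\|_{L^\infty}\leq1,\qquad\gamma_{k,j+1}\leq\tfrac12\gamma_{k,j}.
\end{equation}

\smallskip
{\bf Higher layers.} All weights $a^\ell$ with $\ell\geq m+2$ are equal to $1$.

\smallskip
These weights are bounded, and $\|b_D\|_{L^1}\leq C$ for all $D$.

\subsection{Equations of motion}

Assume from now on that a solution exists on $[0,T]$. On $U_i$, we divide all $z^\ell$ and $h^\ell$ by $c_i$ and multiply all $\delta^\ell$ by $c_i/5$, keeping the same notation. The recursions between the layers are unaffected. If $\E_i$ denotes the average over $U_i$ with respect to $\P$, the flow becomes
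\[
\dot a^\ell=\sum_i\E_i\big[\delta^{\ell+1}\otimes h^\ell\big].
\]

\begin{lemma}\label{lemma motion}
After decreasing $T$, the following hold on $[0,T]$.
\begin{enumerate}
\item We have $h^{m-1}(\cdot,x)=\sum_r\phi_r(x,t)e_r$. On $U_i$, $\phi=p_i+O(\eps)$, and every coordinate which vanishes in $p_i$ vanishes in $\phi$. Moreover
\[
z^m=w\cdot\phi,\qquad\dot w=\sum_iF_i,\qquad F_i=\E_i[\delta^m\phi].
\]
The neurons in $B_i$ satisfy $h^m=1+O(\eps)$ on $U_i$ and are inactive on the other four sets.
\item All neurons of layer $m+1$ are inactive away from their home, and the drivers are active at home. On $Z_D\times U_i$ we have $\delta^{m+1}=(-1)^i\lambda_Dq$, where $0\leq q\leq1+O(\eps)$. Furthermore, $q=0$ where the neuron is inactive and $q=1+O(\eps)$ where it is active.
\item Let $\theta\in G_k\cup K_k\cup K_k'$. If $i$ is even, then $\delta^m=s\cdot(\beta_i+O(\eps))$ on $U_i$ for a gate $s$. If $i$ is odd, then $F_i=O(\eps)$, and $F_i=0$ whenever all detectors are inactive on $U_i$.
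\item Such a neuron satisfies $|w|\leq C(t+\tau_k)$ and remains active on $U_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lemma neurons}, all weights and activations are bounded and Lipschitz-continuous in time, uniformly over the neurons.

{\bf First claim.} In case (b), the sign of $z^1$ on each $Q_r\times U_i$ is constant and non-zero for a short time. The incoming and outgoing weights of all neurons in $Q_r$ therefore solve the same linear differential equation with the same initial value, so they remain identical. The remaining statements follow from the initial values and continuity. In case (a), $\phi=p_i$.

{\bf Second claim.} For $\zeta\in Z_D$, let $M=\|a^m(\zeta,\cdot)\|_{L^1}+\|a^{m+1}(\cdot,\zeta)\|_{L^\infty}$. Then $|h^{m+1}(\zeta,\cdot)|$ and $|\delta^{m+1}(\zeta,\cdot)|$ are at most $C'M$, and hence so are the velocities of all weights attached to $\zeta$. Initially $M\leq C\lambda_D$. By Gr\"onwall's lemma, these velocities are at most $C'\lambda_D$. Thus $z^{m+1}/\lambda_D$ is $C'$-Lipschitz in time, uniformly in $D$.

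At time zero, $|w|=O(\eps)$ on the generations and clocks, and these neurons are inactive on $U_{\pm1}$. So $z^{m+1}/\lambda_D$ equals $-1+O(\eps)$ away from home. At home, it equals $1+O(\eps)$ for a driver and $-\tau_k(1+O(\eps))$ for a detector of stage $k$. This proves the statement on activity. By the choice of labels, it also gives $\delta^{L+1}=(-1)^i+O(\eps)$ on $U_i$ for small $T$.

For small $T$, the weights $a^{m+1}(\cdot,\zeta)/\lambda_D$ and $a^\ell$, $\ell\geq m+2$, are positive and within $\eps/L$ of $1$. If a non-null set of neurons in layer $m+1$ is active at $x$, then so are all neurons in the higher layers. The properties of $q$ now follow from \eqref{eq backward}.

{\bf Third claim.} For even $i$, all gates above layer $m$ are determined on $U_i$, and only the driver with home $i$ contributes to \eqref{eq backward}. This gives the formula for $\delta^m$. For odd $i$ we have
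\[
|\delta^m(\theta,x)|\leq C'\,\pi\{\zeta:z^{m+1}(\zeta,x)\geq0\}.
\]
Detectors of stage $k$ are inactive for $t<\tau_k/C'$, so the right hand side tends to zero uniformly as $t\to0$.

{\bf Fourth claim.} By the third claim, $|\dot w|\leq C$. As long as the neuron is active on $U_0$,
\begin{equation}\label{eq motion}
\dot w=\begin{cases}p_0+s_+p_2-3s_-p_{-2}+O(\eps)&\text{on }G_k,\\ p_0+O(\eps)&\text{on }K_k\cup K_k',\end{cases}
\end{equation}
where $s_\pm\in[0,1]$ is the average of its gate over $U_{\pm2}$. Thus $p_0\cdot\dot w\geq1$ and $p_0\cdot w\geq t+\tau_k$. Since $z^m=p_0\cdot w+O(\eps)|w|$ on $U_0$, the neuron stays active.
\end{proof}

\subsection{The detectors}

For a detector $D=(k,j)$ with cell $I$ and home $\iota$, and for $\zeta\in Z_D$, set
\[
g_D(x,t)=\int b_D\,h^m(\cdot,x,t)\,\d\pi,\qquad\alpha(\zeta,t)=\int_0^t\E_\iota\big[q(\zeta,\cdot,t')\big]\,\d t'.
\]
Thus $\lambda_Dg_D$ is the value which $z^{m+1}$ would have if the weights of $\zeta$ were frozen. By \eqref{eq motion}, the neurons in $K_k$ satisfy
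\[
z^m=(p_0\cdot p_\iota)(t-37\tau_k)+O(\eps)(t+\tau_k)\quad\text{on }U_\iota,
\]
and the same holds for $K_k'$ with $38$ in place of $37$. Hence, on $U_\iota$,
\begin{equation}\label{eq detector}
g_D=\Theta_k(t)-\int u_Ih^m\,\d\pi+O(\eps)(t+\tau_k),
\end{equation}
where
\[
\Theta_k(t)=-\tau_k+100\,\sigma(t-37\tau_k)-200\,\sigma(t-38\tau_k).
\]
The maximum of $\Theta_k$ is $\Theta_k(38\tau_k)=99\tau_k$. We call $W_k=[37\tau_k,39\tau_k]$ the \emph{window} of stage $k$.

\begin{lemma}\label{lemma detectors}
After decreasing $T$, the following hold for all detectors $D=(k,j)$.
\begin{enumerate}
\item $z^{m+1}(\zeta,\cdot)\leq\lambda_Dg_D$ on $U_\iota$, with equality if $\alpha(\zeta,t)=0$.
\item The neurons in $Z_D$ are inactive at all times outside $W_k$.
\item $\alpha(\zeta,t)\leq2\alpha(\zeta',t)$ for almost all $\zeta,\zeta'\in Z_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\zeta$ is inactive away from its home,
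\begin{equation}\label{eq trained}
a^m(\zeta,\theta,t)=\lambda_D\Big(b_D(\theta)-\int_0^t\E_\iota\big[q(\zeta,\cdot,t')\,h^m(\theta,\cdot,t')\big]\,\d t'\Big).
\end{equation}
This proves the first claim. Outside $W_k$ we have $\Theta_k(t)\leq-(t+\tau_k)/40$, so the second claim follows from \eqref{eq detector} and $h^m\geq0$.

At time zero, only $B_\iota$ is active on $U_\iota$ in layer $m$. For small $T$, we therefore have
\[
\int h^m(\cdot,x,t)\,h^m(\cdot,x',t')\,\d\pi=\pi(B_\iota)(1+O(\eps))\qquad\text{for }x,x'\in U_\iota,\quad t,t'\leq T.
\]
By \eqref{eq trained},
\[
z^{m+1}(\zeta,\cdot)/\lambda_D=g_D-\pi(B_\iota)(1+O(\eps))\,\alpha(\zeta,t).
\]
Suppose that $\alpha(\zeta,t)>2\alpha(\zeta',t)$. Then $z^{m+1}(\zeta,\cdot)<z^{m+1}(\zeta',\cdot)$ on $U_\iota$. At each point, either $\zeta$ is inactive or $\zeta'$ is active, so $q(\zeta,\cdot)\leq2q(\zeta',\cdot)$. Thus $\alpha(\zeta,t)-2\alpha(\zeta',t)$ is non-increasing whenever it is positive. It vanishes at $t=0$, which proves the third claim.
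\end{proof}

We say that $D$ \emph{fires} if $\alpha(\cdot,T)>0$ on $Z_D$. By Lemma \ref{lemma detectors}, $D$ does not fire if $g_D<0$ on $U_\iota\times W_k$. It does fire if $g_D>0$ on $U_\iota$ at some time in $(0,T)$, since otherwise it would be active near this time with $q=0$. Let
\[
J_k=\inf\{j:\text{the detector }(k,j)\text{ fires}\}\in\N\cup\{\infty\}.
\]

\subsection{The generations}

The push which a generation receives from a fine detector is arbitrarily small. It is nevertheless decisive, because no other force acts on the third coordinate of $w$ before the fork.

\begin{lemma}\label{lemma push}
Let $k\geq2$ and $40\tau_k\leq T$. On $G_k$ we have
\begin{equation}\label{eq free motion}
w=\tau_k(30,-40,0)+tp_0+O(\eps)\tau_k\qquad\text{for }t\leq39\tau_k.
\end{equation}
If $J_k<\infty$, then each of the sets $\{w_3(39\tau_k)>0\}$ and $\{w_3(39\tau_k)<0\}$ fills at least one quarter of every cell of $G_k$ of order less than $J_k$.
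\end{lemma}

\begin{proof}
By \eqref{eq motion}, formula \eqref{eq free motion} holds as long as the neuron is inactive on $U_{\pm2}$. It implies that, up to an error $O(\eps)\tau_k$,
\[
z^m=t-40\tau_k\ \text{ on }U_{\pm2},\qquad z^m=3t-10\tau_k\ \text{ on }U_1,\qquad z^m=31t-1130\tau_k\ \text{ on }U_{-1}.
\]
So the neuron remains inactive on $U_{\pm2}$ up to time $39\tau_k$, and $F_{\pm2}=0$ until then. On $U_{\pm1}$, it is inactive during the earlier windows $W_{k'}$, $k'>k$, and active during $W_k$. Between the windows, all detectors are inactive. The third coordinate of $F_0$ vanishes by Lemma \ref{lemma motion}(1). Therefore
\[
w_3(39\tau_k)=\int_{W_k}(F_1+F_{-1})_3\,\d t,
\]
and only the detectors of stage $k$ contribute to this integral.

We suppress the index $k$ on these detectors and put
\[
A_j=\lambda_j^2\int_{Z_j}\int_{W_k}\E_{\iota_j}[q\,\phi_3]\,\d t\,\d\pi.
\]
Since $\frac12\leq\phi_3\leq30$ on $U_{\pm1}$, we have $0\leq A_j\leq C\tau_k\gamma_j\leq\gamma_j$, and $A_j>0$ exactly if the detector fires. By Lemma \ref{lemma detectors}(3), $\alpha\leq4A_j/\gamma_j$ on $Z_j$. For $\theta\in G_k$, the integral in \eqref{eq trained} is at most $C\tau_k\alpha$. Inserting \eqref{eq trained} into \eqref{eq backward}, we obtain
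\[
w_3(39\tau_k)=\eps\sum_{j\geq J_k}A_j\,\rho_{k,j}+E,\qquad|E|\leq C\tau_k\sum_j\frac{A_j^2}{\gamma_j}.
\]
Let $A=A_{j^*}>0$ be the largest of the $A_j$. The $\gamma_j$ decrease geometrically by \eqref{eq scales}, so
\[
\sum_j\frac{A_j^2}{\gamma_j}\leq\sum_{\gamma_j\leq A}\gamma_j+\sum_{\gamma_j>A}\frac{A^2}{\gamma_j}\leq4A.
\]
As $\tau_k\leq\eps^2$, it follows that $|E|<\eps A$. Thus $w_3(39\tau_k)>0$ on the set where
\[
\rho_{k,j^*}=1\qquad\text{and}\qquad\sum_{j\neq j^*}A_j\rho_{k,j}\geq0.
\]
By symmetry and independence, this set has relative measure at least $1/4$ in $G_k$. It depends only on the signs with index $j\geq J_k$, so it has the same relative measure in every cell of order less than $J_k$. The argument for the opposite sign is the same.
\end{proof}

Next we follow a generation through the fork. Set $\xi=w_3-w_2$.

\begin{lemma}\label{lemma fork}
Let $k\geq2$ and $40\tau_{k-1}\leq T$. For $\theta\in G_k$ and $t\in W_{k-1}$, the following hold.
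\begin{enumerate}
\item $z^m=2t\pm14\xi+O(\eps)\tau_{k-1}$ on $U_{\pm1}$.
\item If $\pm w_3(39\tau_k)>0$, then $\xi=\pm t+O(\eps)\tau_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi=w_2+2w_3$ and $\omega=w_2+w_3$. By \eqref{eq motion}, up to errors $O(\eps)$,
\[
\dot w_1=2,\qquad\dot\xi=-1+2s_+,\qquad\dot\chi=1+7s_+-9s_-,\qquad\dot\omega=1+4s_+-6s_-.
\]

{\bf First claim.} For $t\leq40\tau_{k-1}$, we have $z^m=\omega+O(\eps)\tau_{k-1}$ on $U_{-2}$. If $\omega>C\eps\tau_{k-1}$, then $s_-=1$ and $\dot\omega<0$. If $\omega<-C\eps\tau_{k-1}$, then $s_-=0$ and $\dot\omega>0$. Since $\omega(0)=-40\eps\tau_{k-1}$, we conclude that $\omega=O(\eps)\tau_{k-1}$. The claim follows from the identity $p_{\pm1}\cdot w=w_1+15\omega\pm14\xi$.

{\bf Second claim.} The first coordinate of $\phi$ vanishes on $U_{\pm2}$, so
\begin{equation}\label{eq quadrants}
z^m=\begin{cases}\big(\frac43+O(\eps)\big)\chi+\big(\frac13+O(\eps)\big)\xi&\text{on }U_2,\\[2pt]
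\big(\frac23+O(\eps)\big)\chi-\big(\frac13+O(\eps)\big)\xi&\text{on }U_{-2}.\end{cases}
\end{equation}
By \eqref{eq free motion}, at time $39\tau_k$ the neuron lies in the quadrant $\{\chi<0<\xi\}$ and satisfies $w_2\geq-2\tau_k$. In this quadrant $w_2<0$, $F_{-2}=0$ and $\dot w_2\geq1/2$. The neuron therefore leaves the quadrant at a first time $t^*\leq43\tau_k$. No window meets $(39\tau_k,t^*)$, so during this period
\[
\dot w_3=(F_2)_3\geq0.
\]
Note also that $3w_3=\chi+\xi$.

Suppose that $w_3(39\tau_k)>0$. Then $w_3(t^*)>0$, so $\chi=0<\xi$ at time $t^*$. Near every point of the set $\{\chi\geq0,\ \xi>0\}$ we have $s_+=1$ by \eqref{eq quadrants}, so $\xi$ increases. Near its points with $\chi=0$ we also have $s_-=0$, so $\chi$ increases. The neuron never leaves this set, and $\dot\xi=1+O(\eps)$ after $t^*$.

Suppose that $w_3(39\tau_k)<0$. While $w_2$ and $w_3$ are negative, $F_2=0$. Hence $w_3$ is constant up to $t^*$, and $\chi<0=\xi$ at that time. Near every point of $\{\chi<0,\ \xi\leq0\}$ we have $s_+=0$, so $\xi$ decreases. Near a point with $\chi=0>\xi$ we have $s_+=0$ and $s_-=1$, so $\chi$ decreases and cannot reach zero. Thus $\dot\xi=-1+O(\eps)$ after $t^*$.

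In both cases $t^*$ and $\xi(t^*)$ are $O(\eps)\tau_{k-1}$, which proves the claim.
\end{proof}

\subsection{The infinite descent}

\begin{proof}[Proof of Theorem \ref{theorem nonexistence}]
Let $k$ be any index with $40\tau_k\leq T$.

{\bf Some detector of stage $k$ fires.} At time $38\tau_k$, there is a sign $\iota$ such that the set $\{\theta\in G_{k+1}:\iota\xi\leq0\}$ has positive measure. The cells generate the $\sigma$-algebra of $G_{k+1}$. By the martingale convergence theorem, this set has relative measure at least $1-\eps$ in some cell $I$. Lemma \ref{lemma fork}(1) and the bound $h^m\leq C\tau_k$ on $G_{k+1}$ give
\[
\int u_Ih^m\,\d\pi\leq(76+O(\eps))\,\tau_k\qquad\text{on }U_\iota.
\]
By \eqref{eq detector}, the detector of $(I,\iota)$ has $g_D\geq(23-O(\eps))\tau_k>0$ at this time. It fires, and so $J_k<\infty$. The same argument shows that $J_{k+1}<\infty$.

{\bf The coarse detectors of stage $k$ do not fire.} Let $I$ be a cell of $G_{k+1}$ of order less than $J_{k+1}$, and let $\iota=\pm1$. By Lemmas \ref{lemma push} and \ref{lemma fork}, at least one quarter of $I$ satisfies $z^m=16t+O(\eps)\tau_k$ on $U_\iota\times W_k$. Hence
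\[
\int u_Ih^m\,\d\pi\geq(148-O(\eps))\,\tau_k\qquad\text{on }U_\iota\times W_k.
\]
Since $\Theta_k\leq99\tau_k$, the detector of $(I,\iota)$ has $g_D<0$ and does not fire.

{\bf Conclusion.} Every firing detector of stage $k$ thus has a cell of order at least $J_{k+1}$. By \eqref{eq order}, $J_k>J_{k+1}$. This holds for all large $k$, so we have found an infinite strictly decreasing sequence of positive integers. Hence no solution exists.
\end{proof}

The example also limits the sense in which training algorithms converge to the continuous model. Consider gradient descent with step size $\eta$, that is, the iteration $a\mapsto a+\eta V(a,\delta)$ with any $\delta\in\Delta(a)$. We view its iterates as a step function of time.

\begin{corollary}
Take the data and the weights $a_0$ of Theorem \ref{theorem nonexistence}, and let $T>0$. Let $a_n$ be gradient descent trajectories with step sizes tending to zero and $a_n(0)\to a_0$ in $H$. Then no subsequence of $a_n$ converges in $H$ at every $t\in[0,T]$.
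\end{corollary}

\begin{proof}
Since $V$ is bounded on bounded sets, the trajectories are uniformly bounded for a short time. By Lemma \ref{lemma closure}, a limit would be a solution.
\end{proof}

For $\Omega=(0,1)$ and piecewise constant $a_n(0)$, this includes finite networks of increasing width with the layer-wise learning rates of \cite[Section 5.1]{EW}.

\section{Existence of solutions}\label{section existence}

\subsection{Compactness up to relabelling}

The next proof shows that gradient descent can lose compactness only through the labels of the neurons.

\begin{theorem}[Existence]\label{theorem existence}
Let $L\geq1$, and let $d$, $\P$, $\Phi$ and $a_0\in H$ be arbitrary.
\begin{enumerate}
\item If none of $\Omega_1,\dots,\Omega_L$ contains an interval, there is a global solution with $a(0)=a_0$.
\item For arbitrary index spaces, replace each hidden $\Omega_\ell$ by $\Omega_\ell\times(0,1)$, and regard $a_0$ as independent of the new variables. Then there is a global solution with $a(0)=a_0$.
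\end{enumerate}
\end{theorem}

\begin{proof}
We treat both cases together.

{\bf Approximation.} A function on a product space is measurable with respect to a product of countably generated $\sigma$-algebras. Hence there are measurable labels $X^\ell:\Omega_\ell\to[0,1]$, with laws $\mu_\ell$, and Borel functions $b_0^\ell$ such that
\[
a_0^\ell(\theta',\theta)=b_0^\ell\big(X^{\ell+1}(\theta'),X^\ell(\theta)\big).
\]
The input and output layers keep their original labels throughout.

On the index spaces $([0,1],\mu_\ell)$, let $b_n(t)$ be gradient descent from $b_0$ with step size $1/n$ and gates $1_{\{z>0\}}$. To obtain a priori bounds, we replace the signal by zero at any step where
\[
\|b_n(t)\|>M(t):=\|a_0\|+\sqrt{t\,\Risk(a_0)}+1.
\]
Denote the activations and signals by $h_n$ and $\delta_n$. They are step functions of time. On every interval $[0,T]$, the $b_n$ are uniformly bounded in $H$. Lemma \ref{lemma neurons} and the discrete Gr\"onwall lemma give, for each neuron $u$,
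\begin{align}
|h_n^\ell(u,\cdot)|+|\delta_n^\ell(u,\cdot)|&\leq C_TN^\ell_{b_0}(u),\label{eq domination}\\
|h_n^\ell(u,x,t)-h_n^\ell(u,x',t')|&\leq C_TN^\ell_{b_0}(u)\big(|x-x'|+|t-t'|+1/n\big).\label{eq equicontinuity}
\end{align}

{\bf Relabelling.} Let $\mathcal H_T=L^2(\P\otimes\d t|_{[0,T]})$, and fix a countable dense subset of $\mathcal H_T$ for each $T\in\N$. Let $Y_n^\ell(u)\in\R^\N$ list the number $N^\ell_{b_0}(u)$ and the inner products of $h_n^\ell(u,\cdot)$ and $\delta_n^\ell(u,\cdot)$ with all these functions. By \eqref{eq domination}, every coordinate of $Y_n^\ell(u)$ is bounded in $n$.

Apply Lemma \ref{lemma relabelling} in each hidden layer. Along a subsequence, we obtain new labels $X_n^\ell$ with law $\mu_\ell$ such that
\[
X_n^\ell\to X^\ell\qquad\text{and}\qquad Y_n^\ell(X_n^\ell)\text{ converges}
\]
almost everywhere. They are defined on $\Omega_\ell$ in the first case and on $\Omega_\ell\times(0,1)$ in the second. We may also assume that $\delta_n^{L+1}$ converges weakly in every $\mathcal H_T$. Put
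\[
a_n^\ell(t)(\theta',\theta)=b_n^\ell(t)\big(X_n^{\ell+1}(\theta'),X_n^\ell(\theta)\big).
\]
The labels preserve measure, so $a_n$ satisfies the same iteration as $b_n$. From now on, $h_n$ and $\delta_n$ denote the relabelled activations and signals.

{\bf Strong convergence.} Approximating $b_0^\ell$ in $L^2$ by continuous functions shows that $a_n(0)\to a_0$ in $H$. For almost every neuron $\theta$, the numbers $N^\ell_{b_0}(X_n^\ell(\theta))$ are bounded. Therefore $\delta_n^\ell(\theta,\cdot)$ and $h_n^\ell(\theta,\cdot)$ converge weakly in $\mathcal H_T$. By \eqref{eq equicontinuity} and the Arzel\`a--Ascoli theorem, $h_n^\ell(\theta,\cdot)$ even converges strongly. It follows that
\[
\int_0^t\!\!\int\delta_n^{\ell+1}(\theta',\cdot)\,h_n^\ell(\theta,\cdot)\,\d\P\,\d t'
\]
converges for almost all $(\theta',\theta)$. It is dominated by
\[
C_T\,N_{b_0}^{\ell+1}(X_n^{\ell+1}(\theta'))\,N_{b_0}^\ell(X_n^\ell(\theta)),
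\]
which is square-integrable with a distribution independent of $n$. By Vitali's theorem, the convergence holds in $L^2$.

This integral differs from $a_n^\ell(t)-a_n^\ell(0)$ by at most $C_T/n$ in $L^2$. So $a_n(t)$ converges in $H$ to some $a(t)$ for every $t$. Since $\|a_n(t)-a_n(t')\|\leq C_T(|t-t'|+1/n)$, the limit is continuous and the convergence is locally uniform.

{\bf Removing the cut-off.} Let $T^*>0$ be the first time at which $\|a(t)\|=M(t)$, or $T^*=\infty$ if there is none. If $T<T^*$ and $n$ is large, then no step in $[0,T]$ is suppressed. By Lemma \ref{lemma closure}, $a$ is a solution on $[0,T]$. By Lemma \ref{lemma energy}, $\|a(t)\|\leq M(t)-1$ there. Hence $T^*=\infty$.
\end{proof}

\subsection{Growth of the path-norm}

We can now state the growth estimate of \cite{EW} without an existence hypothesis. Let $\kappa:(0,1)\to(0,1)$ be the measure-preserving map which deletes every second binary digit. Composing the weights with $\kappa$ in all hidden indices changes neither the function $f_a$ nor the norms of the weights.

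\begin{corollary}\label{corollary growth}
Let the hidden layers be indexed by $(0,1)$, and let $\|a_0^\ell\|_{L^2}\leq C_0$ for all $\ell$. Then there is a global solution starting from $a_0\circ\kappa$, and the path-norm of $f_{a(t)}$ is at most
\[
\Big(C_0+\sqrt{t\,\Risk(a_0)}\Big)^{L+1}.
\]
\end{corollary}

\begin{proof}
The retained and the deleted digits identify $(0,1)$ with $(0,1)^2$ up to null sets, so Theorem \ref{theorem existence}(2) applies. The path-norm is at most $\prod_\ell\|a^\ell\|_{L^2}$ by \cite[Section 4.2]{EW}, and each factor is bounded by Lemma \ref{lemma energy}.
\end{proof}

For the weights of Section \ref{section weights}, there is thus a global solution from $a_0\circ\kappa$ and no solution from $a_0$.

\begin{remark}
The exponent $(L+1)/2$ cannot be lowered for general losses. Take $d=1$, the single input $x=1$, and a loss which equals $f^{-\beta}$ for $f\geq1$, where $\beta>0$. Let all weights equal $r(t)$, with $r(0)=1$. Then $f_a(1)=r^{L+1}$, and the flow reduces to $\dot r=\beta r^{-1-\beta(L+1)}$. The path-norm on $[-1,1]$ is at least $f_a(1)$, which grows like $t^{(L+1)/(2+\beta(L+1))}$.
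\end{remark}

\section{Conclusion}\label{section conclusion}

The conditional results of \cite{EW} on training dynamics cannot be made unconditional for arbitrary weight functions on the unit interval. Regularity of the data distribution, which resolves the problem for one hidden layer, does not suffice for deeper networks. The results do become unconditional if identical copies of a neuron are allowed to separate.

We have not settled the following questions.

\begin{enumerate}
\item Our construction needs two hidden layers for finite data and three for data with a density. We do not know whether existence on the unit interval can fail with one layer fewer in either case.
\item The densities in Theorem \ref{theorem nonexistence} are supported on five discs. We have no example for the uniform distribution on a cube.
\item The initial weights in Section \ref{section weights} are specially designed. Theorem \ref{theorem nonexistence} rules out a general existence theorem, but it makes no claim about typical initializations.
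\end{enumerate}

\appendix
\section{Some facts about probability spaces}\label{appendix}

We use the following classical results.

\begin{enumerate}
\item[(I)] \emph{Isomorphism theorem} \cite[\S41]{Ha}. If an atomless probability space is countably generated up to null sets, its measure algebra is isomorphic to that of $(0,1)$. In particular, it is generated by a sequence of independent symmetric signs, corresponding to the binary digits.
\item[(II)] \emph{Saturation} \cite{HK}, \cite[Section 2]{KS}. Assume that $\Omega$ has no subset of positive measure whose $\sigma$-algebra is countably generated up to null sets. Let $\mu$ be a Borel probability measure on a product of two Polish spaces, and let $X$ be a random element on $\Omega$ whose law is the first marginal of $\mu$. Then there is a random element $X'$ on $\Omega$ such that $(X,X')$ has law $\mu$.
\item[(III)] \emph{Transfer} \cite[Theorem 6.10]{K}. For arbitrary $\Omega$, the conclusion of (II) holds with $X'$ defined on $\Omega\times(0,1)$.
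\end{enumerate}

\begin{lemma}\label{lemma relabelling}
Let $X:\Omega\to[0,1]$ have law $\mu$. Let $Y_n:[0,1]\to\R^\N$ be Borel maps such that every coordinate of $Y_n(u)$ is bounded in $n$ for $\mu$-almost all $u$. Then, along a subsequence, there are random variables $X_n$ on $\Omega\times(0,1)$ with law $\mu$ such that almost surely $X_n\to X$ and $Y_n(X_n)$ converges. If $\Omega$ contains no interval, the $X_n$ can be defined on $\Omega$.
\end{lemma}

\begin{proof}
The laws of $(X,Y_n(X))$ are tight. By the theorems of Prokhorov and Skorokhod, there are a subsequence and random variables $\tilde X,\tilde X_n$ on some probability space, all with law $\mu$, such that almost surely $\tilde X_n\to\tilde X$ and $Y_n(\tilde X_n)$ converges. These properties depend only on the joint law of $(\tilde X,(\tilde X_n)_n)$ on $[0,1]\times[0,1]^\N$. The first claim now follows from (III).

Assume that $\Omega$ contains no interval, and split it into countably many atoms and an atomless part. On each atom, $Y_n(X)$ is almost surely constant. There we take $X_n=X$ and pass to a diagonal subsequence. If the atomless part has positive measure, it satisfies the hypothesis of (II) after normalization. On this part we repeat the preceding argument, using (II) in place of (III).
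\end{proof}

\end{document}
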